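# Zero Spikes and the Limits of Expectation-Maximization for the Spiked Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Limits of the expectation-maximization (EM) algorithm for the spiked mixture model (SMM) are known to be stationary points. We show that they need not be local maxima, even after a random start. The M-step can set spikes exactly to zero, and in exact arithmetic, components that are zeroed together never separate again. We first start the algorithm from standard Gaussian spikes and unit noise variance, on data of a much larger scale. For a suitable high-dimensional SMM with three strong spikes, all limit points are then strict saddle points with probability arbitrarily close to one. For every SMM with $K\ge3$ distinct directions in a fixed dimension $d\ge2$, the probability of recovery with $K$ components is at most $(C_dK^{-2/(d-1)})^K$ as the noise level tends to infinity. We then show, without reference to a start, that zero spikes can be stable. For $K$ nearly orthogonal, equally strong spikes in sufficiently high dimension, and any fixed bound on the ratio of noise energy to signal energy, almost every partition of the spikes gives a spurious local maximum as $K\to\infty$. The results hold for the population likelihood and for sufficiently large samples.

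## I. Introduction

In spectral imaging and in multi-antenna communication, a measurement is often one of a few fixed profiles, multiplied by an unknown gain and corrupted by noise. Delacour *et al.* [1] formalized this as the spiked mixture model (SMM), a constrained mixture of probabilistic principal component analyzers [2]. They derived an expectation-maximization (EM) algorithm [3] with an exact M-step, ran it from several random starts, and recovered image structure that Gaussian mixtures and $k$-means missed. The reliability of this procedure depends on where an individual run ends.

Under conditions on the dimension and the sample size, [1] proves that a limit of the iterates is a stationary point of the likelihood, following the classical theory [4]. Its introduction also gives the usual description of EM as converging to a local maximum. The difference is commonly considered harmless, since the textbook examples of convergence to a saddle point disappear when the start is perturbed [5]. Many first-order methods avoid strict saddle points almost surely [6], and Jin *et al.* [7] proved this for first-order EM on Gaussian location mixtures. For univariate location mixtures with known variance, free weights and enough components, Balanov and Bendory [8] proved that population EM reaches the true density from every start with positive weights and distinct means.

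Local maxima are a separate obstacle. For location mixtures with known weights and variance, [7] constructs spurious local maxima, and a hierarchical instance on which EM, started from random observations, succeeds with probability $e^{-\Omega(K)}$. Such maxima typically fit several clusters by one component [9]. Zhou *et al.* [10] showed that order $K\ln K$ fitted components suffice for gradient EM on well-separated, balanced location mixtures, and the role of the separation is examined in [11].

The algorithm of [1] has a feature that these algorithms lack. Its M-step selects a set of components and assigns the zero spike to all others. Section II shows that this merges components permanently. We use the mechanism to determine how far the guarantee of [1] can be improved, with the weights and the noise variance estimated throughout.

Section III shows that "stationary point" cannot be replaced by "local maximum". On a high-dimensional example with three strong spikes, a Gaussian start leads to strict saddle points with probability arbitrarily close to one. We know of no earlier example in which exact EM on a correctly specified mixture does so with positive probability.

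Section IV concerns strong noise in fixed dimension. There, a single iteration merges all components except those on the boundary of a random polytope. The resulting success probability is $e^{-\Omega(K\ln K)}$ on *every* instance with $K$ distinct directions. The bound in [7] is $e^{-\Omega(K)}$, on a constructed instance and for a different start.

Section V shows that perturbing the zero spikes is not a general remedy. For nearly orthogonal spikes in high dimension, we obtain a spurious local maximum for almost every set partition of the spikes. For strong spikes of this kind we also find the limiting success probability, which stays positive only with order $K^2$ fitted components.

The law of the random starts is not specified in [1]. Our probability statements use a Gaussian start that does not depend on the data and is small compared with them. They make no claim about starts computed from the data. The local maxima of Section V do not depend on any start.

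## II. Zero spikes in the EM algorithm

Observations in $\mathbb R^d$, $d\ge2$, follow the model
$$
y=\alpha x_j+\sigma\varepsilon\quad\text{with probability }\pi_j,\qquad j\in[K],\tag{1}
$$
where $\alpha\sim\mathcal N(0,1)$ and $\varepsilon\sim\mathcal N(0,I)$ are independent. We say that such an observation comes from *line* $j$. Spikes are identified up to sign.

We fit $L$ components with parameters $\theta=\{\hat\pi_k,\hat x_k,\hat\sigma^2\}$. Let $\phi_k$ be the density of $\mathcal N(0,\hat x_k\hat x_k^{\mathrm T}+\hat\sigma^2I)$, let $p_\theta=\sum_k\hat\pi_k\phi_k$, and let $\ell(\theta)=\mathbb E\ln p_\theta(y)$. The E-step computes the responsibilities
$$
\rho_k(y)\propto\omega_k\exp\frac{(z_k^{\mathrm T}y)^2}{2\hat\sigma^2},\qquad
z_k=\frac{\hat x_k}{\sqrt{\|\hat x_k\|^2+\hat\sigma^2}},\qquad
\omega_k=\frac{\hat\pi_k}{\sqrt{\|\hat x_k\|^2+\hat\sigma^2}}.\tag{2}
$$
Put $\gamma_k=\mathbb E\rho_k$ and $A_k=\mathbb E[\rho_kyy^{\mathrm T}]$, and let $(\lambda_k,v_k)$ be the leading eigenpair of $A_k$. Ties between eigenvectors are broken by a rule that depends only on $A_k/\gamma_k$.

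The M-step maximizes $\mathcal Q(\theta';\theta)=\mathbb E\sum_k\rho_k\ln(\hat\pi_k'\phi_k')$ over $\theta'$. By [1, Sec. II and App. B], the maximizer $\theta^+$ keeps the components with $\lambda_k/\gamma_k\ge\hat\sigma_+^2$. Writing $(u)_+=\max(u,0)$, it is given by $\hat\pi_k^+=\gamma_k$ and
$$
\hat x_k^+=\Big(\frac{\lambda_k}{\gamma_k}-\hat\sigma_+^2\Big)_+^{1/2}v_k,\qquad
d\hat\sigma_+^2+\sum_k(\lambda_k-\gamma_k\hat\sigma_+^2)_+=\mathbb E\|y\|^2.\tag{3}
$$
The left side of the second equation is strictly increasing in $\hat\sigma_+^2$, so its solution is unique and continuous in the inputs. It satisfies
$$
\frac{\Delta}{d}\le\hat\sigma_+^2\le\frac{\Delta}{d-1},\qquad \Delta:=\sum_k(\operatorname{tr}A_k-\lambda_k).\tag{4}
$$

The truncation in (3) loses information, as the next lemma records.

**Lemma II.1.** *If several components have the zero spike at the same iteration, they have equal spikes at every later iteration, and the ratios of their weights stay constant. They evolve as a single component that carries their total weight.*

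*Proof.* If $\hat x_k=\pm\hat x_l$, then (2) gives $\rho_k/\hat\pi_k=\rho_l/\hat\pi_l$. Hence $\gamma_k/\gamma_l=\hat\pi_k/\hat\pi_l$ and $A_k/\gamma_k=A_l/\gamma_l$. The claim follows from (3) by induction. ∎

The condition $\lambda_k/\gamma_k<\hat\sigma_+^2$ is open. One iteration can therefore map an open set of parameters into a set of measure zero, which the saddle-avoidance arguments of [6], [7] must exclude.

The *standard start* has independent spikes $\hat x_k=g_k\sim\mathcal N(0,I)$, weights $1/L$ and $\hat\sigma^2=1$. Fix a tolerance $\vartheta_0>0$ smaller than half of the smallest angle between the true lines. A parameter *resolves* the signals if every true line is within angle $\vartheta_0$ of a nonzero fitted spike. This requires $K$ distinct nonzero spikes. A run *succeeds* if all its sufficiently late iterates resolve the signals.

We take $\mathbb E$ to be the expectation under (1). Replacing it by the average over $N$ observations gives Algorithm 1 of [1]. Appendix E shows that each result also holds for that algorithm as $N\to\infty$, with the model fixed.

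## III. Convergence to saddle points

A *strict saddle point* is a stationary point of $\ell$ at which the Hessian has a positive eigenvalue. It is never a local maximum.

**Theorem III.1.** *Let $L\ge3$ and $\delta>0$. There are linearly independent vectors $x_1,x_2,x_3\in\mathbb R^3\subset\mathbb R^d$ such that the following holds for all sufficiently large $d$. Consider the SMM with spikes $d^2x_1,d^2x_2,d^2x_3$, equal weights and $\sigma=1$. From the standard start, with probability at least $1-\delta$, the iterates stay in a compact set and each of their limit points is a strict saddle point with exactly two distinct spikes.*

The start uses the true weights when $L=3$, and it always uses the true noise variance.

The example consists of one long spike and a close pair of short spikes, all in a narrow cone. In the first iteration, one component takes almost all the data and the others are zeroed. The merged components then grow for a bounded number of iterations and capture the pair. Separating them would increase the likelihood, but Lemma II.1 prevents it. The proof is in Appendix B.

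## IV. Loss of spikes in the first iteration

We now fix the spikes and the start, and let the noise grow. Let $V$ be the number of initial vectors $z_k$ on the boundary of the polytope
$$
Z=\operatorname{conv}\{\pm z_1,\dots,\pm z_L\}.
$$
A component in the interior of $Z$ is responsible only for observations near the origin, and the first M-step zeroes it.

**Theorem IV.1.** *Fix $d\ge2$ and any spikes and weights in (1).*

1. *For every start with positive weights and all sufficiently large $\sigma$, every later iterate has at most $V+1$ distinct spikes.*
2. *Suppose that the spikes have $K\ge3$ distinct directions, and let $P_\sigma$ be the success probability from the standard start with $L\ge K$ components. There is a constant $C_d$, depending only on $d$, such that*
$$
\limsup_{\sigma\to\infty}P_\sigma\le\frac{C_d(\ln L)^{d-1}}{K},
$$
*and, if $L=K$,*
$$
\limsup_{\sigma\to\infty}P_\sigma\le\big(C_dK^{-2/(d-1)}\big)^K.
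$$

The proof is in Appendix C. By the first bound, a constant success probability requires $L\ge\exp(\Omega(K^{1/(d-1)}))$, which is exponential in $K$ in the plane. By the second, $e^{\Omega(K\ln K)}$ restarts are needed when $L=K$. A selection among restarts, such as the sieving used in [1], can only return one of the runs and does not change this.

## V. Local maxima with zero spikes

Lemma II.1 assumes exact arithmetic, and a perturbation may separate merged components. We next construct parameters at which any small perturbation of the zero spikes is erased by the following M-step.

Let $x_1(c),\dots,x_K(c)\in\mathbb R^K\subset\mathbb R^d$ be unit vectors with all pairwise inner products equal to $c$. We choose them continuous in $c$, with $x_j(0)=e_j$, and give them equal weights. The signal energy is then $1$, and the noise energy is $s=d\sigma^2$.

### A. Number of local maxima

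Consider a partition of $[K]$ into $M$ blocks of sizes $n_1,\dots,n_M$, with $2\le M<K$. Define
$$
r=1-\frac MK,\qquad B_i=\sum_{l\ne i}\Big(\frac{n_l}{n_i}\Big)^{3/2},\qquad
F(B)=\int_{\mathbb R}\frac{\xi^2}{B+e^{\xi^2/2}}\,\frac{d\xi}{\sqrt{2\pi}}.
$$
We call the partition *$s_0$-admissible* if
$$
\max_iF(B_i)<\frac{r}{r+2s_0}.\tag{5}
$$

**Theorem V.1.** *Fix $K\ge3$ and $s_0>0$. For every sufficiently small $c>0$ there is a $d_0$ with the following property. Let $d\ge d_0$, $0<d\sigma^2\le s_0$ and $L\ge K$. Then each $s_0$-admissible partition yields a local maximum $\theta^\star$ of $\ell$ such that:*

1. *$\theta^\star$ has positive weights, one nonzero spike per block, and $L-M$ zero spikes;*
2. *from every start in a neighborhood of $\theta^\star$, these $L-M$ spikes are zero at all later iterations;*
3. *$\ell(\theta^\star)$ is at least $\frac d3\ln(1+\frac{r}{2s_0})$ below the log-likelihood of the true model.*

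*Different partitions yield different maxima, even up to relabeling.*

Let $\mathrm{Bell}(K)=K^{(1-o(1))K}$ be the number of partitions of $[K]$. Since $F(B)<1$ for $B>0$, a sufficiently small $s_0$ makes all partitions with $2\le M<K$ admissible. This gives $\mathrm{Bell}(K)-2$ spurious maxima.

Almost as many remain for any fixed $s_0$, even one for which the noise energy far exceeds the signal energy. With probability tending to one, a uniformly random partition has $o(K)$ blocks, all of size $O(\ln K)$ [14, Ch. 4]. For such partitions $r\to1$ and $B_i\ge(K-n_i)/n_i^{3/2}\to\infty$, so (5) holds. The count is therefore at least $(1-o(1))\mathrm{Bell}(K)$ as $K\to\infty$.

The zero components are not idle at these maxima. Merging true lines inflates the fitted noise variance, so the fitted density is too flat near the origin. The zero components gain likelihood by covering this deficit.

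### B. Success probability for strong spikes

On the same configurations, the probability of success can be determined.

**Theorem V.2.** *Fix $L\ge K\ge3$ and $\delta>0$. Take $c>0$ sufficiently small, then $d$ sufficiently large, and then $R$ sufficiently large. For the SMM with spikes $Rx_j(c)$, equal weights and $\sigma=1$, the success probability from the standard start is within $\delta$ of*
$$
\prod_{j=1}^{K-1}\Big(1-\frac jL\Big).
$$

This is the probability of no collision in the birthday problem. It is bounded away from zero exactly when $L=\Omega(K^2)$. In contrast, the order $K\ln K$ in [10] comes from the coupon collector's problem. Both theorems are proved in Appendix D.

## VI. Conclusion

The stationarity guarantee for the SMM algorithm cannot be upgraded to local optimality, even for almost every start. The zero branch of the M-step merges components, and from a small data-independent start this can make failure overwhelmingly likely. Starting at the scale of the data and separating merged components are natural precautions. By Theorem V.1, however, small perturbations cannot give global convergence. It remains open how often starts computed from the data reach the maxima of that theorem.

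## Appendix A. Two auxiliary lemmas

**Lemma A.1.** *For all $\theta$ and $\theta'$,*
$$
\ell(\theta^+)\ge\mathcal Q(\theta';\theta),\qquad
\ell(\theta)\le-\frac d2\ln(2\pi e\hat\sigma_+^2).\tag{6}
$$
*Moreover, $\ell(\theta^+)\ge\ell(\theta)$, and equality implies that $\theta$ and $\theta^+$ have the same responsibilities.*

*Proof.* Let $\mathcal H=-\mathbb E\sum_k\rho_k\ln\rho_k\ge0$. The standard EM decomposition is
$$
\ell(\theta')=\mathcal Q(\theta';\theta)+\mathcal H+\mathbb E\,\mathrm{KL}\big(\rho(\theta)\,\|\,\rho(\theta')\big).\tag{7}
$$
Since $\theta^+$ maximizes $\mathcal Q(\cdot;\theta)$, this gives every claim except the upper bound in (6).

Let $\Sigma_k$ be the covariances of $\theta^+$. By (3), $\sum_k\operatorname{tr}(\Sigma_k^{-1}A_k)=d$ and $\det\Sigma_k\ge\hat\sigma_+^{2d}$. Jensen's inequality gives $\mathcal H\le-\sum_k\gamma_k\ln\gamma_k$. Insert these facts into $\ell(\theta)\le\mathcal Q(\theta^+;\theta)+\mathcal H$. ∎

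Several proofs let $d\to\infty$ while the true spikes stay in the first coordinates. After rotating the other coordinates, the true and the current fitted spikes lie in a fixed subspace $\mathcal U$ of bounded dimension. The responsibilities depend only on the projection $y_{\mathcal U}$. Thus $A_k$ is block diagonal and equals $\gamma_k\sigma^2I$ on $\mathcal U^\perp$. Statements that are uniform for large $d$ are proved along arbitrary sequences, passing to subsequences on which all bounded quantities converge.

**Lemma A.2.** *Let $d\to\infty$ with $d\sigma^2\to s<\infty$, $d\hat\sigma^2\to\nu\in(0,\infty)$ and $z_k\to\bar z_k$. Suppose that for each $j$ a unique index $k(j)$ maximizes $|\bar z_k^{\mathrm T}x_j|$, and that $\omega_k/\omega_{k(j)}\le e^{o(d)}$ for all $k$. Then*
$$
\gamma_k\to\sum_{j:k(j)=k}\pi_j,\qquad
A_k\to T_k:=\sum_{j:k(j)=k}\pi_jx_jx_j^{\mathrm T},
$$
*the latter in operator norm, and*
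$$
d\hat\sigma_+^2\to s+\sum_k\big(\operatorname{tr}T_k-\lambda_{\max}(T_k)\big).
$$

*Proof.* On line $j$ we have $y_{\mathcal U}\to\alpha x_j$. For $\alpha\ne0$ and $k\neq k(j)$, (2) gives $\rho_k/\rho_{k(j)}\le e^{-\Omega(d)}$. Dominated convergence gives the first two limits. The third follows from (4) and $\mathbb E\|y\|^2\to\sum_j\pi_j\|x_j\|^2+s$. ∎

We also use an elementary inequality. If $u^2-u'^2\ge m>0$, then for all real $\tilde\alpha,e,e'$,
$$
(u\tilde\alpha+e)^2-(u'\tilde\alpha+e')^2\ge\tfrac12m\tilde\alpha^2-C(e^2+e'^2),\tag{8}
$$
where $C$ depends only on $m$ and an upper bound for $|u|$. Its role is to supply the dominating function
$$
C\min\big\{1,\exp(-\tilde\alpha^2/C+C\|\varepsilon_{\mathcal U}\|^2)\big\}.\tag{9}
$$
The product of (9) with any polynomial is integrable against Lebesgue measure in $\tilde\alpha$ and Gaussian measure in $\varepsilon_{\mathcal U}$.

## Appendix B. Proof of Theorem III.1

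The algorithm commutes with rescaling. We divide by $d^2$, so the spikes are $x_j$ and $\sigma=\hat\sigma=d^{-2}$ at the start. The initial vectors $z_k=g_k/\sqrt{1+\|g_k\|^2}$ are unchanged. Let
$$
w=e_1\cos\vartheta+e_2\sin\vartheta,\qquad x_1=e_1,\qquad x_{2,3}=b(w\pm ae_3),
$$
with $0<a\le\vartheta<1$ and $b>0$.

Choose $\vartheta$ with $\cot^2\vartheta$ not an integer. Take it so small that, with probability at least $1-\delta/2$, a single index $k$ maximizes $|g_k^{\mathrm T}u|$ for all $u=e_1,\,w\pm ae_3$ and all $a\le\vartheta$. The numbers $a$ and $b$ are fixed in Step 3, independently of $d$.

Since $\|g_k\|^2/d\to1$, there is a constant $C$ for which the following event has probability at least $1-\delta$ when $d$ is large. After relabeling, for all $j$ and all $k\ge2$,
$$
d\big[(z_1^{\mathrm T}x_j)^2-(z_k^{\mathrm T}x_j)^2\big]\ge\frac1C,\qquad
d(z_1^{\mathrm T}x_j)^2\le C,\qquad \frac1C\le\frac{\omega_k}{\omega_1}\le C.
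$$
We follow an arbitrary sequence of such starts.

*Step 1: merging.* Put $h=d^{-3/2}$ and $\alpha=h\tilde\alpha$. On line $j$,
$$
z_k^{\mathrm T}y/\hat\sigma=\tilde\alpha\sqrt d\,z_k^{\mathrm T}x_j+z_k^{\mathrm T}\varepsilon.
$$
For $k\ge2$, (8) bounds $\rho_k$ by a function of the form (9). Also, $\rho_k$ is bounded below when $|\tilde\alpha|\le1$ and $\|\varepsilon_{\mathcal U}\|\le1$. Hence $\gamma_k\asymp h$ and $\|A_k\|=O(h^3)$.

It follows that $A_1\to T:=\frac13\sum_jx_jx_j^{\mathrm T}$ and
$$
d\hat\sigma_+^2\to\nu_0:=\operatorname{tr}T-\lambda_{\max}(T)>0.
$$
For $k\ge2$ we have $\lambda_k/\gamma_k=O(d^{-3})=o(\hat\sigma_+^2)$, so all these components are zeroed. By Lemma II.1 we may treat them as one component, with index $0$. It has $\omega_0\asymp h\sqrt d=1/d$.

*Step 2: growth.* For small $b$, the leading eigenvalue of $T$ is simple. Let $v$ be its unit eigenvector. We say that the iterate is *in state $\zeta$* if
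$$
\hat\pi_1\to1,\quad \hat x_1\to\sqrt{\lambda_{\max}(T)}\,v,\quad d\hat\sigma^2\to\nu_0,\quad \omega_0\asymp1/d,\quad z_0\to\zeta.
$$
The first iterate is in state $0$.

Consider state $\zeta$, and suppose that the margins
$$
m_j=(v^{\mathrm T}x_j)^2-(\zeta^{\mathrm T}x_j)^2
$$
are all positive. By Lemma A.2, the first three limits are preserved by the next iteration.

Put $\alpha=\hat\sigma\tilde\alpha$. Since $\sigma/\hat\sigma\to0$ and $\omega_0\to0$, on line $j$ we have $y_{\mathcal U}/\hat\sigma\to\tilde\alpha x_j$ and
$$
\omega_1\rho_0/\omega_0\to e^{-m_j\tilde\alpha^2/2}.
$$
By (8), the left side is at most $\exp(-m_j\tilde\alpha^2/8+\|\varepsilon_{\mathcal U}\|^2/4)$ for large $d$. Dominated convergence gives $\gamma_0\asymp\omega_0\hat\sigma$ and
$$
\frac{A_0}{\gamma_0\hat\sigma^2}\to H(\zeta):=\frac{\sum_jm_j^{-3/2}x_jx_j^{\mathrm T}}{\sum_jm_j^{-1/2}}.
$$
Suppose that $H(\zeta)$ has a simple leading eigenvalue $\lambda>1$, with unit eigenvector $u$. Then (3) gives $\omega_0^+\asymp\omega_0$, and the next iterate is in state
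$$
\Phi(\zeta):=(1-1/\lambda)^{1/2}u.
$$

*Step 3: choice of $a$ and $b$.* Let $(a,b)\to0$, so that $v\to e_1$. Suppose that $\zeta\to\sqrt\tau\,w$ with $\tau<\cos^2\vartheta$. Then
$$
m_1\to1-\tau\cos^2\vartheta>0,\qquad m_{2,3}/b^2\to\cos^2\vartheta-\tau>0.
$$
Consequently $H(\zeta)\to ww^{\mathrm T}/(\cos^2\vartheta-\tau)$, and
$$
\Phi(\zeta)\to\sqrt{\tau+\sin^2\vartheta}\;w.
$$
Put $n=\lceil\cot^2\vartheta\rceil$. Then $i\sin^2\vartheta<\cos^2\vartheta$ for $i<n$, whereas $\cos^2\vartheta<n\sin^2\vartheta<1$. We can therefore fix $a$ and $b$ so small that Step 2 applies $n$ times in succession, and the resulting state has $m_1>0$ and $m_2,m_3<0$.

*Step 4: capture.* In that state, Lemma A.2 applies with $k(1)=1$ and $k(2)=k(3)=0$, because $\omega_0\asymp1/d$. Here $T_0=\frac23b^2(ww^{\mathrm T}+a^2e_3e_3^{\mathrm T})$. The next iterate thus converges to
$$
\hat\pi_1=\tfrac13,\quad\hat x_1=e_1,\quad\hat\pi_0=\tfrac23,\quad\hat x_0=bw,\quad d\hat\sigma^2=\tfrac23a^2b^2.\tag{10}
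$$
Let $\mathcal N_\eta$ be the closed $\eta$-neighborhood of (10) in these coordinates. For small $\eta$, the assignment $k(j)$ is the same throughout $\mathcal N_\eta$. By Lemma A.2, the image of $\mathcal N_\eta$ converges uniformly to (10). For large $d$, the run therefore enters the interior of $\mathcal N_\eta$ and never leaves it.

Let $\theta^\star$ be a limit point in the $L$-component model. Its weights are positive by Lemma II.1. For any $\theta'$, (7) gives
$$
\mathcal Q(\theta';\theta^{[t]})-\mathcal Q(\theta^{[t]};\theta^{[t]})\le\ell(\theta^{[t+1]})-\ell(\theta^{[t]})\to0.
$$
So $\theta^\star$ maximizes $\mathcal Q(\cdot;\theta^\star)$ and is a stationary point of $\ell$.

*Step 5: positive curvature.* Consider any point of $\mathcal N_\eta$, and two of its merged components, with weights $p,p'>0$. Move their spikes to $\hat x_0+\tau p'e_3$ and $\hat x_0-\tau pe_3$. The first derivative of the mixture density in $\tau$ vanishes at $\tau=0$. With $\partial$ denoting the derivative in the spike along $e_3$, we obtain
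$$
\frac{d^2\ell}{d\tau^2}\Big|_{\tau=0}=\frac{pp'(p+p')}{\hat\pi_0}\,
\mathbb E\Big[\rho_0\big((\partial\ln\phi_0)^2+\partial^2\ln\phi_0\big)\Big].\tag{11}
$$
Up to terms that do not depend on the spike,
$$
\ln\phi_0=\frac{(\hat x_0^{\mathrm T}y)^2}{2\hat\sigma^2(\|\hat x_0\|^2+\hat\sigma^2)}-\frac12\ln(\|\hat x_0\|^2+\hat\sigma^2).
$$
Hence $|\partial^2\ln\phi_0|\le Cd(1+\|y_{\mathcal U}\|^2)$.

On lines 2 and 3 we have $\rho_0\to1$. At the center (10), $\hat\sigma^2\partial\ln\phi_0\to\pm\alpha^2ab$ on these lines. If $\eta$ is small, the modulus of this limit is at least $\alpha^2ab/2$ throughout $\mathcal N_\eta$. By Fatou's lemma, the expectation in (11) is $\Omega(d^2)-O(d)$, which is positive for large $d$. Every limit point is therefore a strict saddle point. ∎

## Appendix C. Proof of Theorem IV.1

*Part 1.* If $z_k$ is in the interior of $Z$, there is an $m>0$ with $|z_k^{\mathrm T}y|+m\|y\|\le\max_l|z_l^{\mathrm T}y|$ for all $y$. Hence
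$$
\rho_k(y)\le C\exp\big(-m^2\|y\|^2/(2\hat\sigma^2)\big).
$$
The density of $y$, multiplied by $(2\pi\sigma^2)^{d/2}$, is at most one and tends to one pointwise as $\sigma\to\infty$. By dominated convergence, $A_k/\gamma_k$ has a finite limit.

On the other hand, some component $l$ has $\gamma_l\ge1/L$. For any unit vector $u$, the density of $u^{\mathrm T}y$ is at most $1/(\sigma\sqrt{2\pi})$, so $\Pr(|u^{\mathrm T}y|\le\sigma/(2L))\le1/(2L)$. Thus $u^{\mathrm T}A_lu\ge\sigma^2/(8L^3)$ for all such $u$. By (4),
$$
\hat\sigma_+^2\ge\sigma^2/(16L^3)\to\infty.
$$
All interior components are therefore zeroed when $\sigma$ is large, and Lemma II.1 applies.

*Part 2.* By Part 1, $\limsup_{\sigma\to\infty}P_\sigma\le\Pr(V\ge K-1)$. Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$.

We bound $\mathbb EV$ by Dwyer's orthant argument [12]. Condition on $g_1$, and put $\tau=\|g_1\|^2$. Consider the $2^d$ open orthants with apex $z_1$, with first axis $u=z_1/\|z_1\|$. If each contains some $z_l$, then $z_1$ is interior to $Z$. By symmetry, each orthant contains $z_2$ with probability at least $2^{1-d}\Pr(u^{\mathrm T}z_2>\|z_1\|)$.

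Write $g_2=\xi u+g_\perp$. The event $u^{\mathrm T}z_2>\|z_1\|$ is equivalent to $\xi>\sqrt{\tau(1+\|g_\perp\|^2)}$. It occurs when $\|g_\perp\|^2\le1/(1+\tau)$ and $\xi>\sqrt{1+\tau}$, so its probability is at least $c_d(1+\tau)^{-d/2}e^{-\tau/2}$.

The tail probability $\psi=\Pr(\chi_d^2>\tau)$ is at most $C_d(1+\tau)^{d/2-1}e^{-\tau/2}$. In particular, $1+\tau\le C_d\ln(e/\psi)$. Each orthant thus has probability at least $c_d\psi/\ln^{d-1}(e/\psi)$. As a function of $g_1$, $\psi$ is uniform on $[0,1]$, and therefore
$$
\mathbb EV\le2^dL\int_0^1\exp\Big(-\frac{c_d(L-1)\psi}{\ln^{d-1}(e/\psi)}\Big)d\psi\le C_d(\ln L)^{d-1}.
$$
For the last step, split the integral at $\psi=1/L$. Markov's inequality gives the first bound.

For the second bound we use a theorem of Bárány [13]: $n$ independent uniform points in a $d$-dimensional ball are in convex position with probability at most $(C_dn^{-2/(d-1)})^n$. The density of $z_k$ on the unit ball is proportional to $e^{-\|g_k\|^2/2}(1+\|g_k\|^2)^{(d+2)/2}$, which is bounded. The same estimate therefore holds for the $z_k$, with a larger constant.

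If $L=K$ and $V\ge K-1$, then almost surely some $K-1$ of the $z_k$ are in convex position. A union bound over the $K$ choices, and a further increase of $C_d$, complete the proof. ∎

## Appendix D. Proofs of Section V

### A. An invariant set

Fix an $s_0$-admissible partition with blocks $P_1,\dots,P_M$, and put $u_i=n_i^{-1/2}\sum_{j\in P_i}e_j$. We work with components $1,\dots,M$ and one zero component, with index $0$. For $s=d\sigma^2\le s_0$, let $\mathcal B$ be the compact set defined by
$$
\begin{gathered}
\|\hat x_i-n_i^{-1/2}u_i\|\le\eta,\qquad|\hat\pi_i-n_i/K|\le\eta,\qquad|d\hat\sigma^2-r-s|\le\eta,\\
\hat x_0=0,\qquad0\le\omega_0\le\bar\kappa(s).
\end{gathered}\tag{12}
$$
If $\omega_0=0$, the zero component stays at weight zero and spike zero.

**Lemma D.1.** *There are a small $\eta>0$ and a continuous function $\bar\kappa>0$ on $[0,s_0]$ such that the following holds for small $c>0$, then large $d$, and all $s\in(0,s_0]$ and $\theta\in\mathcal B$.*

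1. *$\theta^+\in\mathcal B$, and all upper bounds in (12) hold strictly at $\theta^+$.*
2. *If $\omega_0>0$, then $\lambda_0/\gamma_0<\hat\sigma_+^2$.*
3. *If $\omega_0=0$, then $\mathbb E[\phi_0/p_\theta]>1$.*

*Proof.* Let $d\to\infty$ along a sequence with convergent $s$, $d\hat\sigma^2\to\nu$, $\omega_0\to\kappa$ and $z_i\to\bar z_i$. For small $\eta$ and $c$, Lemma A.2 applies with $k(j)=i$ for $j\in P_i$.

For $c>0$, the matrix $T_i$ has the simple leading eigenvalue $(1+(n_i-1)c)/K$, with eigenvector proportional to $\sum_{j\in P_i}x_j(c)$. Also,
$$
d\hat\sigma_+^2\to\nu^+:=s+(1-c)r.
$$
If $c$ is small compared with $\eta$, the limit of $\theta^+$ thus satisfies the first line of (12) with $\eta/2$ in place of $\eta$.

*The zero component.* Put $\alpha=\hat\sigma\tilde\alpha$ and $q=s/\nu$. On line $j$, the vector $y_{\mathcal U}/\hat\sigma$ converges to $Y=\tilde\alpha x_j(c)+\sqrt q\,\varepsilon_{\mathcal U}$. The ratio $\rho_0/\omega_0$ converges to
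$$
W(Y)=\Big(\kappa+\sum_{l=1}^M\omega_le^{(\bar z_l^{\mathrm T}Y)^2/2}\Big)^{-1},
$$
where $\omega_l$ now denotes its limit. By (8) with $u'=e'=0$, this ratio is dominated by a function of the form (9). Hence
$$
\begin{aligned}
\mathbb E[\phi_0/p_\theta]=\frac{\gamma_0}{\omega_0\hat\sigma}&\to G:=\frac1K\sum_j\mathbb E\int W(Y)\,\frac{d\tilde\alpha}{\sqrt{2\pi}},\\
\frac{A_0|_{\mathcal U}}{\omega_0\hat\sigma^3}&\to H:=\frac1K\sum_j\mathbb E\int YY^{\mathrm T}W(Y)\,\frac{d\tilde\alpha}{\sqrt{2\pi}}.
\end{aligned}
$$
When $\omega_0=0$, these ratios are understood through $\rho_0/\omega_0=\hat\sigma\phi_0/p_\theta$. The same domination shows that $G$ and $H$ are continuous in all their arguments, including at $c=0$. We find
$$
\frac{\lambda_0}{\gamma_0\hat\sigma_+^2}\to\frac{\nu}{\nu^+}\max\Big\{q,\frac{\lambda_{\max}(H)}G\Big\},\qquad
\frac{\gamma_0}{\hat\sigma_+}\to\kappa G\sqrt{\nu/\nu^+}.
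$$

Call the *center* the case
$$
c=0,\quad\bar z_i=u_i,\quad\omega_i=n_i^{3/2}/K,\quad\nu=\nu^+=r+s.
$$
There $q=s/(r+s)<1$. By continuity and compactness, it suffices to prove at the center, for $s\in[0,s_0]$ and $\kappa\in[0,\bar\kappa(s)]$, that
$$
G|_{\kappa=0}>1,\qquad\kappa G<\bar\kappa(s),\qquad\lambda_{\max}(H)<G.\tag{13}
$$

*Computation at the center.* Let $\varepsilon_l=u_l^{\mathrm T}\varepsilon$. For $j\in P_i$, replace the variable $\tilde\alpha$ by $\xi=u_i^{\mathrm T}Y$. The Jacobian is $\sqrt{n_i}$, and $n_i\sqrt{n_i}/K=\omega_i$. Therefore $G=\sum_i\langle1\rangle_i$ and $H=\sum_i\langle YY^{\mathrm T}\rangle_i$, where
$$
\langle X\rangle_i=\frac1{n_i}\sum_{j\in P_i}\mathbb E\int\frac{X}{\tilde B_i+e^{\xi^2/2}}\,\frac{d\xi}{\sqrt{2\pi}},\qquad
\tilde B_i=\frac{\kappa+\sum_{l\ne i}\omega_le^{q\varepsilon_l^2/2}}{\omega_i}\ge B_i.
$$

Since $M\ge2$, this expression for $G$ is strictly decreasing in $q$. At $q=1$ and $\kappa=0$ it equals
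$$
\sum_i\mathbb E\frac{\omega_ie^{\varepsilon_i^2/2}}{\sum_l\omega_le^{\varepsilon_l^2/2}}=1.
$$
This proves the first inequality in (13).

Using (5), define $\beta>0$ by $1-2\beta=\max_iF(B_i)(r+2s_0)/r$. As $\kappa$ grows, $G$ decreases strictly to zero. We may thus define $\bar\kappa(s)>0$, continuously in $s$, by $G|_{\kappa=\bar\kappa(s)}=1-\beta$. The product $\kappa G$ increases with $\kappa$, so $\kappa G\le(1-\beta)\bar\kappa(s)$. This is the second inequality.

For the third, let $\Pi_i$ be the projection onto the span of the $e_j$, $j\in P_i$, and put $f_j=\sqrt{n_i}\,e_j-u_i$. Over $j\in P_i$, the average of $f_j$ is $0$, and that of $f_jf_j^{\mathrm T}$ is $\Pi_i-u_iu_i^{\mathrm T}$. With $\varepsilon'=\varepsilon_{\mathcal U}-\varepsilon_iu_i$, we have
$$
Y=\xi u_i+(\xi-\sqrt q\,\varepsilon_i)f_j+\sqrt q\,\varepsilon'.
$$
The weight in $\langle\cdot\rangle_i$ is even in $\xi$ and in each $\varepsilon_l$, and it does not depend on $j$ or $\varepsilon_i$. All cross terms therefore vanish:
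$$
\langle YY^{\mathrm T}\rangle_i=\langle\xi^2\rangle_i\,u_iu_i^{\mathrm T}
+\langle\xi^2+q\rangle_i\,(\Pi_i-u_iu_i^{\mathrm T})+q\langle\varepsilon'\varepsilon'^{\mathrm T}\rangle_i.
$$

We apply Chebyshev's association inequality twice. The weight decreases in each $\varepsilon_l^2$, so $\langle\varepsilon'\varepsilon'^{\mathrm T}\rangle_i\preceq\langle1\rangle_iI$. Its ratio to the Gaussian density in $\xi$ increases in $\xi^2$, so $\langle1\rangle_i\le\langle\xi^2\rangle_i$. Also $\langle\xi^2\rangle_i\le F(B_i)$, because $\tilde B_i\ge B_i$.

The $\Pi_i$ are mutually orthogonal, and $(1+q)/(1-q)=(r+2s)/r$. Hence
$$
\lambda_{\max}(H)\le qG+(1+q)\max_iF(B_i)\le qG+(1-q)(1-2\beta)<G,
$$
where the last step uses $G\ge1-\beta$. ∎

### B. Proof of Theorem V.1

There are finitely many partitions, so we may choose $c$ and $d_0$ for all of them at once.

Let $\theta$ maximize $\ell$ over $\mathcal B$, and put $\theta^\star=\theta^+$. By Lemmas D.1 and A.1, $\theta^\star$ also maximizes $\ell$ over $\mathcal B$ and has the same responsibilities as $\theta$. It is therefore a fixed point, and it satisfies the upper bounds in (12) strictly.

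Its zero component has positive weight. Otherwise, replacing $p_{\theta^\star}$ by $(1-\tau)p_{\theta^\star}+\tau\phi_0$ would stay in $\mathcal B$ for small $\tau>0$. This would increase $\ell$, by part 3 of Lemma D.1.

Divide the weight of the zero component among $L-M$ zero spikes, giving each a positive share. Let $\theta$ be any $L$-component parameter close to the resulting $\theta^\star$. By continuity and part 2 of Lemma D.1, the M-step zeroes all $L-M$ of these components. After they are combined, $\theta^+$ lies in $\mathcal B$. Consequently
$$
\ell(\theta)\le\ell(\theta^+)\le\ell(\theta^\star),
$$
so $\theta^\star$ is a local maximum. The invariance of $\mathcal B$ gives claim 2. Assigning each true line to its nearest nonzero spike recovers the partition, so the maxima are distinct.

For claim 3, we may assume $\eta\le r/2$, so that $d\hat\sigma^2\ge s+r/2$ at $\theta^\star$. The Gaussian bound on entropy shows that the true model has log-likelihood at least
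$$
-\frac d2\ln(2\pi e\sigma^2)-\frac K2\ln\Big(1+\frac ds\Big).
$$
Combine this with (6) and with $1+d/s\le(1+\frac r{2s})\frac{2d}{r}$. The gap is at least
$$
\frac{d-K}2\ln\Big(1+\frac r{2s_0}\Big)-\frac K2\ln\frac{2d}r,
$$
which exceeds the stated value for large $d$. ∎

### C. Proof of Theorem V.2

Choose $s_0$ so small that all partitions with $2\le M<K$ are admissible. Take $c$ and $d$ as in Lemma D.1.

Almost surely, a unique index $k(j)$ maximizes $|z_k^{\mathrm T}x_j(c)|$ at the start. As $d\to\infty$, it agrees with the maximizer of $|g_k^{\mathrm T}x_j(c)|$ with probability tending to one. As $c\to0$, the joint law of these maximizers tends to the uniform law on $[L]^K$. The probability that $k(\cdot)$ is injective is therefore within $\delta/2$ of the stated product. It remains to show, for a fixed start and large $R$, that the run succeeds exactly when $k(\cdot)$ is injective.

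Put $\tilde\alpha=R\alpha$. On line $j$, (8) bounds $\rho_k$ by a function of the form (9) whenever $k\ne k(j)$. Thus
$$
\mathbb E\big[\rho_k(1+\|y\|^2);\ \text{line }j\big]=O(1/R),\qquad k\neq k(j).\tag{14}
$$
Every $\gamma_k$ is $\Omega(1/R)$, since $\rho_k$ is bounded below when $|\tilde\alpha|\le1$ and $\|\varepsilon\|\le1$. So $A_k/R^2\to T_k$ for all $k$, and $\lambda_k/\gamma_k=O(1)$ for $k$ outside the range of $k(\cdot)$. Let $M$ be the size of this range.

*Case $M<K$.* Here $\Delta/R^2\to(1-c)r>0$, so the other $L-M$ components are zeroed. If $M=1$, at most two distinct spikes remain by Lemma II.1, and the run fails.

If $M\ge2$, rescale by $1/R$. Then $s\to0$, and the first iterate has $\omega_0\to0$ and $\hat\sigma^2\to(1-c)r/(d-1)$. Its other components converge to those given by (3) with $A_k=T_k$. For $d$ large, it therefore lies in the set $\mathcal B$ of the partition induced by $k(\cdot)$. By Lemma D.1 the run has only $M$ nonzero spikes forever, and it fails.

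*Case $M=K$.* Let $\theta'$ have equal weights, unit noise variance, spike $Rx_j(c)$ in position $k(j)$, and zero spikes elsewhere. By (14),
$$
\mathcal Q(\theta';\theta^{[0]})\ge-\ln R-C.
$$
Lemma A.1 then gives $\ell(\theta^{[t]})\ge-\ln R-C$ for all $t\ge1$. By the upper bound in (6), $\hat\sigma^2\le C'R^{2/d}\le C'R$ at all iterations $t\ge2$.

Let $\Lambda$ be the union of the origin and the lines spanned by the nonzero spikes of such an iterate. In the M-step that produced it, each zeroed component had $\lambda_k\le\gamma_k\hat\sigma^2$. By (4),
$$
\mathbb E\operatorname{dist}^2(y,\Lambda)\le\Delta+\hat\sigma^2\le(d+1)\hat\sigma^2=O(R).
$$
If a true line were at an angle greater than $\vartheta_0$ from all nonzero spikes, then $\operatorname{dist}(y,\Lambda)\ge R|\alpha|\sin\vartheta_0-\|\varepsilon\|$ on that line. This would give
$$
\mathbb E\operatorname{dist}^2(y,\Lambda)\ge\big(\tfrac12R^2\sin^2\vartheta_0-d\big)/K,
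$$
a contradiction for large $R$. Every iterate with $t\ge2$ thus resolves the signals. ∎

## Appendix E. Finite samples

Fix the true model, and consider a compact set of parameters with positive weights and positive noise variance. The functions $\rho_k$, $\rho_kyy^{\mathrm T}$ and $\ln p_\theta$, and the integrand in (11), are continuous in $\theta$ and bounded by a polynomial in $\|y\|$. By the uniform law of large numbers, their sample averages converge uniformly, almost surely. The same holds on $\mathcal B$ for $\rho_0/\omega_0$ and $\rho_0yy^{\mathrm T}/\omega_0$, because $\phi_0/\phi_1$ is bounded there.

Lemmas II.1 and A.1, and equations (3) and (4), hold exactly for sample averages. Apart from these, the proofs use only the following:

- finitely many iterations from a fixed start, in which zeroing holds with strict inequality and every eigenvector that is used belongs to a simple eigenvalue;
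- the strict inequalities that give the invariance of $\mathcal N_\eta$, the positivity of (11), and Lemma D.1, each on a compact set;
- the averages $\mathcal Q(\theta';\theta^{[0]})$ and the true log-likelihood, and the averages of $\alpha^2$ and $\|\varepsilon\|^2$ on each line.

All of these persist almost surely for sufficiently large $N$. Hence Theorem V.1 and part 1 of Theorem IV.1 hold almost surely for large $N$. The probability bounds in Theorems III.1, IV.1 and V.2 hold in the limit $N\to\infty$, taken before any limit in the model parameters.
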